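# Tensor-based causal discovery under unknown selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many experiments record only the units that survive them. We study linear structural equation models on $p$ variables, with feedback and latent confounding, when each sample is kept with a probability that is an unknown function of its values. We show that randomized perfect interventions identify all such models if and only if every pair of variables is intervened on both separately and jointly. About $\log_2 p$ contexts achieve this, whereas single-target interventions never do. For well-conditioned Gaussian models we then determine the cost in samples. With $k$ contexts of at most $h$ targets each, the optimal sample size $N$ satisfies $\log N\asymp p^2/(kh)$ whenever this ratio lies between the orders $\log p$ and $\min(h,\sqrt p)$. Polynomial sample size is possible with $\Theta(p^2/(h\min(h,\log p)))$ contexts and no fewer, which is $\Theta(p/\log p)$ when targets are unlimited. The upper bound is attained in polynomial time, by estimating differences between slices of the precision tensor. It allows truncation to an arbitrary unknown set of non-negligible probability.

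## 1. Introduction

Causal discovery asks which variables in a system act on which others, and how strongly. The best evidence comes from perturbing some variables and recording the rest. Often the record is incomplete. In a genetic screen, only the cells that survive and pass quality control are sequenced [LLC+25, HPL26]. This is *post-treatment selection*. It creates dependence between causally unrelated variables, and randomization does not remove it.

Experimental design is well understood for linear structural equation models (LSEMs) without selection. Ouyang, Wang and Seigal [OWS26] show that one observational and $\lceil\log_2p\rceil$ interventional covariance matrices identify an LSEM with uncorrelated noise on a directed acyclic graph (DAG). Hyttinen, Eberhardt and Hoyer [HEH12] characterize the designs that succeed in the presence of feedback and latent confounding. Logarithmically many experiments again suffice.

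In this paper, we determine what becomes of these guarantees under selection. The selection function is unknown and nonparametric. We assume neither sparsity nor faithfulness.

For *identifiability*, one new requirement appears: every pair of variables must be intervened on together in some context. This barely changes the number of contexts needed. However, it rules out screens that perturb one variable at a time, whose data can be consistent with every causal order.

For *estimation*, the change is exponential. Contexts that differ in many targets produce samples in different regions of space, and selection can act differently on each region. Comparing such contexts reveals almost nothing. We turn this into a lower bound, and match it with an algorithm, to obtain
$$
(\text{contexts})\times(\text{targets per context})\times\log(\text{samples})\;\asymp\;p^2 .
$$
In particular, every design with $O(\log p)$ contexts needs $\exp(\Omega(p/\log p))$ samples.

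Our starting point is the *precision tensor* of [OWS26], whose slices are built from the inverse covariance matrices of the contexts. Selection hides the slices, but it multiplies every density by the same function, so the differences between slices stay visible. We show that they determine the model.

Section 2 states the results and discusses earlier work. Section 3 describes the precision tensor under selection, and Section 4 proves the identifiability results. Section 5 recovers the edge weights from the tensor. Section 6 gives the algorithm and Section 7 the lower bound.

## 2. Setup and main results

### 2.1. Structural equation models

Let $p\ge2$. We consider the LSEM
$$
\mathbf x=\Lambda\mathbf x+\boldsymbol\epsilon,\qquad \Lambda\in\mathbb R^{p\times p},\quad\Lambda_{ii}=0 .
$$
Its graph has an edge $l\to i$ when $\Lambda_{il}\neq0$, and may contain cycles. The noise $\boldsymbol\epsilon$ has an everywhere positive density $f$. Its coordinates may be dependent, which accounts for latent confounders.

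Write $V=\mathrm{Id}-\Lambda$ and $A=V^{-1}$. The column $\mathbf a_i$ of $A$ is the response of the system to a unit change in $\epsilon_i$. For $U\subseteq[p]$, let $V_U$ be the rows of $V$ indexed by $U$. Let $f_U$ be the marginal density of $\boldsymbol\epsilon_U$, with $f_\emptyset=1$.

### 2.2. Interventions and selection

**Definition 2.1 (Perfect intervention).** A *design* is a list of target sets $I_1,\dots,I_k\subseteq[p]$, one for each *context*. Put $U_j=[p]\setminus I_j$. In context $j$, the targets $\mathbf x_{I_j}$ are drawn from a positive density $q_j$, independently of $\boldsymbol\epsilon$. The other variables solve $V_{U_j}\mathbf x=\boldsymbol\epsilon_{U_j}$. We denote the density of $\mathbf x$ by $P_j$.

**Definition 2.2 (Selection).** A *selection function* is a measurable map $s:\mathbb R^p\to[0,1]$ that is not almost everywhere zero. A unit with values $\mathbf x$ is kept with probability $s(\mathbf x)$. The data in context $j$ have density
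$$
\pi_j=sP_j/\alpha_j,\qquad\text{where }\alpha_j=\textstyle\int sP_j .
$$
Selection is *Gaussian* if $s(\mathbf x)=\exp(-\frac12\mathbf x^{\mathsf T}S\mathbf x)$ for a positive semidefinite $S$.

**Assumption 2.3.** The design and the densities $q_j$ are known. The parameters $\Lambda,f,s$ and the survival probabilities $\alpha_j$ are unknown. The matrices $V$ and $V_{U_jU_j}$ are invertible. Either $s>0$ almost everywhere, or $\boldsymbol\epsilon$ is Gaussian.

Invertibility is automatic on a DAG. We relax the knowledge of $q_j$ in Theorem 2.11.

### 2.3. Identifiability

Let $J_i=\{j:i\in I_j\}$. These are the positions of the zeros in the intervention-pattern vector of node $i$, in the terminology of [OWS26].

**Definition 2.4.** A design satisfies the *joint pair condition* if, for every ordered pair $i\ne l$,

1. some context intervenes on $i$ and not on $l$, and
2. some context intervenes on both $i$ and $l$.

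**Theorem 2.5 (Identifiability under selection).** *Under Assumption 2.3, if the design satisfies the joint pair condition, then $\pi_1,\dots,\pi_k$ determine $\Lambda$. They also determine $P_1,\dots,P_k$, and $s$ up to scale. If the condition fails, then two Gaussian models on different DAGs give the same $\pi_1,\dots,\pi_k$.*

**Corollary 2.6.** *The least number of contexts that identifies all models is the least $k$ with $\binom{k}{\lfloor k/2\rfloor+1}\ge p$. It equals $\log_2p+\frac12\log_2\log_2p+O(1)$.*

The failure of single-target designs is not confined to special parameter values.

**Theorem 2.7.** *Suppose every context has at most one target. There is a nonempty open set of models on the complete DAG, with centered Gaussian noise and Gaussian selection, such that the following holds. For each model in the set and each of the $p!$ orders of the variables, some model on a DAG with that causal order gives the same data.*

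### 2.4. Contexts, targets and samples

**Definition 2.8.** A model is *$(\kappa,\alpha)$-regular* for a design if:

- $\boldsymbol\epsilon\sim N(0,\Omega)$ and each $q_j$ is standard normal;
- the singular values of $V$, of $\Omega$ and of each covariance matrix $\Sigma_j$ of $P_j$ lie in $[1/\kappa,\kappa]$;
- $\alpha_j\ge\alpha$ for all $j$.

No other restriction is placed on $s$. Designs and sample sizes per context are fixed in advance, and only selected samples are counted. We write $\|\cdot\|$ for the Euclidean and operator norms.

**Theorem 2.9 (Trade-off).** *Let $2\le h\le p$.*

(a) *There are absolute constants $\kappa_0,\alpha_0,c_0>0$ with the following property. Take any design with $k$ contexts of at most $h$ targets. Suppose an estimator uses $N$ samples in total and, for every $(\kappa_0,\alpha_0)$-regular model, finds all entries of $\Lambda$ with error less than $1/4$, with probability at least $2/3$. Then*
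$$
N\ge c_0\exp\big(c_0\,p^2/(kh)\big).
$$

(b) *For each integer $1\le m\le\min(h/2,\sqrt p)$ there is a design with at most $22p^2/(hm)$ contexts, of at most $h$ targets, with the following property. For every $(\kappa,\alpha)$-regular model and $\eta,\delta\in(0,1)$, Algorithm 1 achieves $\|\hat\Lambda-\Lambda\|\le\eta$ with probability at least $1-\delta$. It uses*
$$
\big(pe^m/(\alpha\eta\delta)\big)^{C}
$$
*samples and arithmetic operations, where $C$ depends only on $\kappa$.*

Fix $\kappa\ge\kappa_0$, $\alpha\le\alpha_0$ and the accuracy. Taking $m=\lceil22p^2/(kh)\rceil$ shows that the optimal sample size has $\log N\asymp p^2/(kh)$ whenever $\log p\le p^2/(kh)\le\min(h,\sqrt p)/100$.

**Corollary 2.10.** *Fix $\kappa\ge\kappa_0$ and $\alpha\le\alpha_0$. With at most $h\geq 2$ targets per context, the number of contexts necessary and sufficient to learn all regular models from polynomially many samples is*
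$$
\Theta\!\left(\frac{p^2}{h\,\min(h,\log p)}\right).
$$
*This many contexts also suffice for polynomial time. For $h=p$ the number is $\Theta(p/\log p)$.*

In [OWS26] the variances of the intervened variables are unknown. Double interventions handle this case too.

**Theorem 2.11 (Unknown variances).** *Consider models on DAGs with centered Gaussian noise and arbitrary selection. Let each $q_j$ be a product of centered Gaussians with unknown variances, and let the design consist of all sets of size at most two. Suppose that, before selection and intervention, every non-root $x_l$ is correlated with some $\epsilon_n$, $n\ne l$. Then no such model with a different $\Lambda$ gives the same data, whether or not it satisfies the correlation hypothesis.*

The hypothesis always holds for uncorrelated noise. It therefore holds for generic parameters under any pattern of confounding.

### 2.5. Algorithmic overview

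The algorithm has two steps. First it classifies samples from pairs of contexts with similar targets, by logistic regression on quadratic features. The coefficients estimate differences of slices of the precision tensor. Then it finds each $\mathbf a_i$ as the direction on which all slices indexed by $J_i$ agree.

### 2.6. Related work

Logarithmic designs for causal discovery go back to [EGS05]. Part 1 of Definition 2.4 is the *pair condition* of [HEH12], which is sufficient and in the worst case necessary when there is no selection. Its combinatorics is studied in [HEH13]. Theorem 2.5 is the counterpart under selection.

Interventional discovery with selection has been studied by graphical methods. Selection before treatment is considered in [DNS+25], and selection after treatment in [LLC+25, HPL26]. These works are nonparametric, and the latter two let selection depend on latent variables. They use conditional independence and invariance in acyclic models to recover equivalence classes or ancestral graphs. We assume linearity and selection on measured variables. In return we recover the edge weights, allow cycles, and characterize the designs and sample sizes needed.

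A Gaussian cannot in general be learned from samples truncated to an unknown set [DGTZ18]. Known algorithms either query the set or restrict its complexity [DGTZ18, KTZ19, LMZ24]. Theorem 2.9(b) uses interventions instead.

Several of our tools are borrowed. The cancellation of selection in odds ratios underlies case-control studies [PP79, BP12]. Differences of precision matrices and of scores are used to learn latent causal models in [SSBU23, VAST24], and quadratic log-odds between contexts in [BRR+23]. Our use of polynomial anti-concentration follows [DGTZ18].

## 3. The precision tensor

The change of variables $\mathbf x\mapsto(\mathbf x_{I_j},V_{U_j}\mathbf x)$ gives
$$
\pi_j(\mathbf x)\;\propto\;s(\mathbf x)\,q_j(\mathbf x_{I_j})\,f_{U_j}(V_{U_j}\mathbf x).\tag{1}
$$
In the rest of this section, $\boldsymbol\epsilon\sim N(0,\Omega)$.

**Definition 3.1 (Precision tensor).** For $I\subseteq[p]$ with complement $U$, let $Z_I$ be the matrix $(\Omega_{UU})^{-1}$, padded with zeros to size $p\times p$. Put $K_I=V^{\mathsf T}Z_IV$. The *precision tensor* $T\in\mathbb R^{p\times p\times k}$ has slices $T_j=K_{I_j}$.

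When $\Omega$ is diagonal, this is the tensor of [OWS26]. By (1),
$$
\pi_j(\mathbf x)\propto s(\mathbf x)\,q_j(\mathbf x_{I_j})\exp(-\tfrac12\mathbf x^{\mathsf T}T_j\mathbf x).\tag{2}
$$
Suppose $q_j$ is a product of centered Gaussians. Then $P_j$ has precision matrix $\Theta_j=T_j+E_j$, where $E_j$ is diagonal and supported on $I_j$. On the set $\{s>0\}$,
$$
\log(\pi_j/\pi_{j'})=-\tfrac12\mathbf x^{\mathsf T}(\Theta_j-\Theta_{j'})\mathbf x+\text{const}.\tag{3}
$$
A polynomial is determined by its values on a set of positive measure. Hence the data determine all differences $\Theta_j-\Theta_{j'}$.

To describe the differences, write $\Omega^{-1}=DRD$, where $D$ is positive diagonal and $R$ has unit diagonal. Let $W=RDV$, with rows $\mathbf w_i$.

**Proposition 3.2 (Rank reduction).** *We have $K_\emptyset-K_I=W_I^{\mathsf T}(R_{II})^{-1}W_I$. Moreover $\operatorname{rank}(K_I-K_{I'})\le|I\triangle I'|$.*

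*Proof.* With $Q=\Omega^{-1}$, block inversion gives $Q-Z_I=Q_{:,I}(Q_{II})^{-1}Q_{I,:}$. Multiplying by $V^{\mathsf T}$ and $V$ proves the first claim. The same identity, applied to $\Omega_{UU}$, shows that $Z_I-Z_{I\cup\{i\}}$ has rank one for $i\notin I$. Adding and removing targets one at a time proves the second claim. ∎

**Example 3.3.** Consider two models with Gaussian selection. The first has
$$
x_1=\epsilon_1,\quad x_2=\tfrac12x_1+\epsilon_2,\qquad\Omega=S=\mathrm{Id}.
$$
The second reverses the edge:
$$
x_1=-\tfrac23x_2+\epsilon_1,\quad x_2=\epsilon_2,\qquad
\Omega'=\begin{pmatrix}4/3&1/2\\1/2&3/4\end{pmatrix},\quad
S'=\begin{pmatrix}5/4&-1/2\\-1/2&2/3\end{pmatrix}.
$$
For $I=\emptyset,\{1\},\{2\}$, both $K_I+S$ and $K'_I+S'$ equal, respectively,
$$
\begin{pmatrix}9/4&-1/2\\-1/2&2\end{pmatrix},\qquad
\begin{pmatrix}5/4&-1/2\\-1/2&2\end{pmatrix},\qquad
\begin{pmatrix}2&0\\0&1\end{pmatrix}.
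$$
By (2), the models give the same data in these three contexts.

## 4. Identifiability from selected data

### 4.1. Known intervention distributions

The next proof allows non-Gaussian noise. The idea is that a shift by $\mathbf a_i$ changes only $\epsilon_i$, which plays no role in contexts that intervene on $i$.

*Proof of Theorem 2.5.* Assume the joint pair condition. For each $i$, it says that
$$
\bigcup_{j\in J_i}I_j=[p]\qquad\text{and}\qquad\bigcup_{j\in J_i}U_j=[p]\setminus\{i\}.\tag{4}
$$
Let a second model, marked by primes, give the same data. Put $\varphi_j(\mathbf x)=f_{U_j}(V_{U_j}\mathbf x)$, which is positive and finite almost everywhere. By (1), there are constants $c_j>0$ with $s\varphi_j=c_js'\varphi'_j$ almost everywhere. Hence the ratio
$$
r=\varphi_j/(c_j\varphi'_j)\tag{5}
$$
does not depend on $j$, almost everywhere on $\{s>0\}$.

The sets $\{s>0\}$ and $\{s'>0\}$ agree up to a null set. If they do not have full measure, then both models have Gaussian noise, and the logarithms of the ratios (5) are polynomials. So in all cases (5) holds almost everywhere on $\mathbb R^p$, with a single function $r$.

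Fix $i$ and put $\mathbf u=V\mathbf a'_i$. For $j\in J_i$ we have $V'_{U_j}\mathbf a'_i=0$, so $\varphi'_j$ is invariant under a shift by $\mathbf a_i'$. Therefore, for almost every $\mathbf y$,
$$
\frac{r(A\mathbf y+\mathbf a'_i)}{r(A\mathbf y)}=\frac{f_{U_j}(\mathbf y_{U_j}+\mathbf u_{U_j})}{f_{U_j}(\mathbf y_{U_j})}\qquad\text{for all }j\in J_i .
$$
The left side does not involve $j$, and the right side does not involve $\mathbf y_{I_j}$. By the first part of (4), the left side is almost everywhere invariant under translation along each coordinate. So it is almost everywhere constant.

Take $j\in J_i$ with $U_j\neq\emptyset$. A translate of $f_{U_j}$ is a constant multiple of $f_{U_j}$, and integrating shows that the constant is one. A probability density cannot have a nonzero period, so $\mathbf u_{U_j}=0$. By the second part of (4), $\mathbf u$ is a multiple of $\mathbf e_i$.

Thus $VA'$ is diagonal. Since $V$ and $V'$ have unit diagonal, $V=V'$.

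Now (5) shows that $r(A\mathbf y)$ does not involve $\mathbf y_{I_j}$, for any $j$. Hence $r$ is constant. It follows that $s'=rs$ is proportional to $s$, and that $P_j=P_j'$.

For the converse, suppose part 1 of Definition 2.4 fails for $(i,l)$. As in [HEH12], take $s=1$ and standard normal noise, and compare the single edge $x_l=x_i+\epsilon_l$ with the empty graph in which $\epsilon'_l=\epsilon_i+\epsilon_l$. The models differ only in contexts that intervene on $i$ and not on $l$, and there are none. If part 2 fails, use Example 3.3 on the offending pair, with the other variables independent and isolated. ∎

*Proof of Corollary 2.6.* The joint pair condition says that $J_1,\dots,J_p\subseteq[k]$ intersect pairwise and that none contains another. By Milner's theorem [Mil68], the largest such family has $\binom k{\lfloor k/2\rfloor+1}$ members. Stirling's formula gives the asymptotics. ∎

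*Proof of Theorem 2.7.* Put $L=DV$. The pairs $(\Lambda,\Omega)$ with a given causal order correspond to pairs $(R,L)$, where $R$ is positive definite with unit diagonal and $L$ is triangular in that order with positive diagonal.

The map $(R,L)\mapsto W=RL$ has derivative $(X,Y)\mapsto X+Y$ at $(\mathrm{Id},\mathrm{Id})$. Here $X$ is symmetric with zero diagonal and $Y$ is triangular, so the derivative is a bijection onto $\mathbb R^{p\times p}$. By the inverse function theorem, for each order, every $W$ near $\mathrm{Id}$ equals $R'L'$ for some $(R',L')$ near $(\mathrm{Id},\mathrm{Id})$.

Take any model on the complete DAG with $(\Lambda,\Omega,S)$ close enough to $(0,\mathrm{Id},\mathrm{Id})$. For each order we obtain $(\Lambda',\Omega')$ with the same $W$. Set $S'=S+K_\emptyset-K'_\emptyset$, which is positive definite because it is close to $\mathrm{Id}$. Proposition 3.2 gives $K_{\{i\}}=K_\emptyset-\mathbf w_i\mathbf w_i^{\mathsf T}$ in both models. Hence $K_I+S=K'_I+S'$ whenever $|I|\le1$, and (2) completes the proof. ∎

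**Remark 4.1.** If selection may also depend on the latent noise, then no design identifies $\Lambda$. Given $\Lambda$ and $\Lambda'$, put $B=V-V'$. Let $f$ and $f'$ be the densities of $N(0,\mathrm{Id})$ and $N(0,2\,\mathrm{Id})$, and let $s(\mathbf x)=\exp(-\frac12\|B\|^2\|\mathbf x\|^2)$. The function $s(\mathbf x)f(\boldsymbol\epsilon+B\mathbf x)/f'(\boldsymbol\epsilon)$ is bounded, so a multiple of it is a selection probability for the model $(\Lambda',f')$. Integrating out $\boldsymbol\epsilon_{I_j}$ returns the density (1) of the model $(\Lambda,f,s)$.

### 4.2. Unknown intervention variances

We use an elementary fact. Suppose $\mathbf y\mathbf y^{\mathsf T}-\mathbf y'\mathbf y'^{\mathsf T}$ is diagonal and supported on $F\subseteq[p]$. Then either $\mathbf y'=\pm\mathbf y$, or both vectors are supported on $F$. To see this, compare the rows indexed by $n\notin F$.

*Proof of Theorem 2.11.* Let a primed model give the same data. For $i\ne l$, put $\rho=R_{il}$ and $\mathbf z_{l|i}=(\mathbf w_l-\rho\mathbf w_i)/\sqrt{1-\rho^2}$. By Proposition 3.2,
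$$
K_\emptyset-K_{\{i\}}=\mathbf w_i\mathbf w_i^{\mathsf T},\qquad K_{\{i\}}-K_{\{i,l\}}=\mathbf z_{l|i}\mathbf z_{l|i}^{\mathsf T}.
$$
By (3), the fact applies to $\mathbf w_i,\mathbf w'_i$ with $F=\{i\}$, and to $\mathbf z_{l|i},\mathbf z'_{l|i}$ with $F=\{i,l\}$.

Since $WA=RD$, we have $\mathbf w_i\cdot\mathbf a_l=R_{il}D_{ll}$. So the $p-1$ independent vectors $\mathbf z_{l|i}$, $l\ne i$, span $\mathbf a_i^\perp$. It suffices to show that $\mathbf z=\mathbf z_{l|i}$ and $\mathbf z'=\mathbf z'_{l|i}$ are always parallel. Then each $\mathbf a_i$ is parallel to $\mathbf a'_i$, and $V=V'$.

We may assume that $\mathbf z$ and $\mathbf z'$ are supported on $\{i,l\}$. On a DAG $A_{ii}=1$, so $z(i)=-A_{li}z(l)$ and $z(l)\ne0$. The same holds for $\mathbf z'$. Comparing off-diagonal entries gives $A_{li}z(l)^2=A'_{li}z'(l)^2$. If $A_{li}=0$, then both vectors are parallel to $\mathbf e_l$.

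Otherwise $i$ is an ancestor of $l$ in both models, so $A_{il}=A'_{il}=0$. By hypothesis, row $l$ of $\operatorname{Cov}(\mathbf x,\boldsymbol\epsilon)=A\Omega$ is not parallel to $\mathbf e_l$. The same is then true of row $l$ of its inverse $DW$. Hence $\mathbf w'_l=\pm\mathbf w_l$. There are two cases.

*Case 1: $\mathbf w_i$ is parallel to $\mathbf e_i$.* Then so is $\mathbf w_i'$. We have $\rho D_{ll}=\mathbf w_i\cdot\mathbf a_l=0$, and likewise $\rho'=0$. So $\mathbf z'=\pm\mathbf w_l=\pm\mathbf z$.

*Case 2: $\mathbf w'_i=\pm\mathbf w_i$.* For some $\tilde\rho=\pm\rho'$, the vector $\mathbf z'$ is parallel to $\mathbf w_l-\tilde\rho\mathbf w_i$ and $\mathbf z'_{i|l}$ is parallel to $\mathbf w_i-\tilde\rho\mathbf w_l$. We show that $\tilde\rho=\rho$.

If $w_i(n)\ne0$ for some $n\notin\{i,l\}$, this follows from $z(n)=z'(n)=0$. Otherwise $\mathbf w_i$ and $\mathbf w_l$ are supported on $\{i,l\}$, where $\mathbf a_l$ and $\mathbf a'_l$ both agree with $\mathbf e_l$. The relations $\mathbf z_{i|l}\cdot\mathbf a_l=\mathbf z'_{i|l}\cdot\mathbf a'_l=0$ give $w_i(l)=\rho w_l(l)=\tilde\rho w_l(l)$. Finally, $w_l(l)=\mathbf w_l\cdot\mathbf a_l=D_{ll}>0$. ∎

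**Remark 4.2.** With unknown variances, no design with $k<p$ contexts identifies the weights, even without confounding. Consider the star $x_l=(1+d_l)x_1+\epsilon_l$ for $l\ge2$, with independent noise. Give both $\epsilon_l$ and every intervention on $l$ the variance $1+d_l$. Then $\Theta_j$ differs from its value at $\mathbf d=0$ by a matrix that does not depend on $j$, plus $(\sum_{l\in U_j\setminus\{1\}}d_l)\,\mathbf e_1\mathbf e_1^{\mathsf T}$. When $k<p$, some small $\mathbf d\ne0$ makes this sum independent of $j$. Gaussian selection absorbs the difference.

## 5. Tensor-based recovery of the edge weights

In this section and the next, the model is $(\kappa,\alpha)$-regular and the design satisfies the joint pair condition. The letters $c,C$ denote positive constants that depend only on $\kappa$.

For each $i$, fix $j_i\in J_i$. Stack the matrices $T_j-T_{j_i}$, for $j\in J_i$, vertically to form a matrix $G_i$.

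**Lemma 5.1.** *We have $G_i\mathbf a_i=0$, and $\operatorname{dist}(\mathbf a,\mathbb R\mathbf a_i)\le2\kappa^3\sqrt k\,\|G_i\mathbf a\|$ for all $\mathbf a\in\mathbb R^p$.*

*Proof.* For $j\in J_i$ we have $Z_{I_j}V\mathbf a_i=Z_{I_j}\mathbf e_i=0$, which gives the first claim.

Put $\mathbf u=V\mathbf a$, $\mathbf y_j=Z_{I_j}\mathbf u$ and $\beta=\kappa\|G_i\mathbf a\|$. Since $T_j\mathbf a=V^{\mathsf T}\mathbf y_j$,
$$
\sum_{j\in J_i}\|\mathbf y_j-\mathbf y_{j_i}\|^2\le\beta^2 .
$$
By (4), each coordinate vanishes in at least one $\mathbf y_j$ with $j\in J_i$. Hence $\|\mathbf y_{j_i}\|\le\beta$, and so $\|\mathbf y_j\|\le2\beta$ for all $j\in J_i$. Multiplying by $\Omega_{U_jU_j}$ gives $\|\mathbf u_{U_j}\|\le2\kappa\beta$. By (4) again, $\|\mathbf u-u_i\mathbf e_i\|\le2\kappa\beta\sqrt k$. Now apply $A$. ∎

Given estimates of the differences of slices, form the corresponding matrices $\hat G_i$. Let $\hat{\mathbf a}_i$ be a unit vector that minimizes $\|\hat G_i\mathbf a\|$, and let $\hat A$ have columns $\hat{\mathbf a}_i$. Divide each row of $\hat A^{-1}$ by its diagonal entry to obtain $\hat V$, and set $\hat\Lambda=\mathrm{Id}-\hat V$.

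**Lemma 5.2.** *If every difference $T_j-T_{j'}$ is estimated with error at most $\xi\le c/(k\sqrt p)$, then $\|\hat\Lambda-\Lambda\|\le Ck\sqrt p\,\xi$.*

*Proof.* We have $\|\hat G_i-G_i\|\le\sqrt k\,\xi$ and $G_i\mathbf a_i=0$. So $\|G_i\hat{\mathbf a}_i\|\le2\sqrt k\,\xi$. By Lemma 5.1, $\hat{\mathbf a}_i$ is within $4\kappa^3k\xi$ of its projection $\gamma_i\mathbf a_i$ onto $\mathbb R\mathbf a_i$. For small $c$, this forces $1/(2\kappa)\le|\gamma_i|\le\kappa$.

Put $\Gamma=\operatorname{diag}(\gamma_i)$. Then $\|\hat A-A\Gamma\|\le Ck\sqrt p\,\xi$ and $\|(A\Gamma)^{-1}\|\le2\kappa^2$. Hence $\|\hat A^{-1}-\Gamma^{-1}V\|\le Ck\sqrt p\,\xi$. The diagonal entries of $\Gamma^{-1}V$ are $1/\gamma_i$, so normalizing the rows changes the error by at most a constant factor. ∎

## 6. Algorithm

### 6.1. Estimating differences of slices

Fix contexts $j,j'$ with $|I_j\triangle I_{j'}|\le m$, where $m\geq1$. We first show that no selection function can make their data nearly disjoint.

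**Lemma 6.1.** *The measure $\nu$ with density $s\min(P_j,P_{j'})$ has mass at least $\gamma=\frac\alpha2\big(\frac{\alpha}{2\cdot3^m}\big)^{2\kappa^2}$.*

*Proof.* By Proposition 3.2, $\Theta_j-\Theta_{j'}$ has rank at most $2m$. So the eigenvalues $\mu_b$ of $\Sigma_j^{1/2}\Theta_{j'}\Sigma_j^{1/2}$ lie in $[\kappa^{-2},\kappa^2]$, and all but $2m$ of them equal one. Under $P_j$, with independent standard normal variables $\zeta_b$,
$$
\log\frac{P_j}{P_{j'}}=\frac12\sum_b\big[(\mu_b-1)\zeta_b^2-\log\mu_b\big]\le\frac{\kappa^2}2\chi^2_{2m}+2m\log\kappa .
$$
Hence $\mathbb E_{P_j}(P_j/P_{j'})^{1/(2\kappa^2)}\le2^m\kappa^{m/\kappa^2}\le3^m$.

Put $\tau=(2\cdot3^m/\alpha)^{2\kappa^2}$. By Markov's inequality, the set $\{P_j>\tau P_{j'}\}$ has $P_j$-probability at most $\alpha/2$. On its complement, $\min(P_j,P_{j'})\ge P_j/\tau$, and $sP_j$ has mass at least $\alpha/2$. ∎

For $\theta=(b,M)$, with $b\in\mathbb R$ and $M$ symmetric, let $g_\theta(\mathbf x)=b-\frac12\mathbf x^{\mathsf T}M\mathbf x$ and $\|\theta\|^2=b^2+\|M\|_F^2$. By (3), $\log(\pi_j/\pi_{j'})=g_{\theta^*}$ on $\{s>0\}$, where $M^*=\Theta_j-\Theta_{j'}$. Regularity gives $\|M^*\|_F\le\kappa\sqrt p$ and $|b^*|\le p\log\kappa+\log(1/\alpha)$. So $\theta^*$ lies in the ball $\mathcal B$ of radius $\varrho=2\kappa p+\log(1/\alpha)$ about the origin.

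With $\ell(u)=\log(1+e^u)$, the logistic loss is
$$
\mathcal L(\theta)=\tfrac12\mathbb E_{\pi_j}\ell(-g_\theta)+\tfrac12\mathbb E_{\pi_{j'}}\ell(g_\theta).
$$
Let $\hat{\mathcal L}$ be its empirical version, with $n$ samples from each context.

**Proposition 6.2.** *Let $\xi,\delta\in(0,1)$. Approximate minimization of $\hat{\mathcal L}$ over $\mathcal B$ gives $\|\hat M-M^*\|_F\le\xi$ with probability at least $1-\delta$, using $(pe^m/(\alpha\xi\delta))^C$ samples and operations.*

*Proof.* Write $g^*=g_{\theta^*}$ and $\Delta=g_\theta-g^*$. Since $\ell'(g^*)=\pi_j/(\pi_j+\pi_{j'})$,
$$
\mathcal L(\theta)-\mathcal L(\theta^*)=\int\frac{\pi_j+\pi_{j'}}2\big[\ell(g^*+\Delta)-\ell(g^*)-\ell'(g^*)\Delta\big].
$$
The inequality $\ell''(u+t)\ge e^{-|t|}\ell''(u)$ shows that the bracket is at least
$$
\ell''(g^*)\big(e^{-|\Delta|}+|\Delta|-1\big)\ge\tfrac13\,\ell''(g^*)\min(\Delta^2,1).
$$
Moreover,
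$$
\frac{\pi_j+\pi_{j'}}2\,\ell''(g^*)=\frac{\pi_j\pi_{j'}}{2(\pi_j+\pi_{j'})}\ge\frac14\,s\min(P_j,P_{j'}).
$$
So the excess loss is at least $\frac1{12}\int\min(\Delta^2,1)\,d\nu$.

The Carbery–Wright inequality [CW01] states that a nonzero polynomial $\Delta$ of degree at most two in Gaussian variables satisfies
$$
\Pr\big(|\Delta|\le t\,(\mathbb E\Delta^2)^{1/2}\big)\le C_0\sqrt t,
$$
for an absolute constant $C_0\geq1$. Apply it under $P_j$ with $t=(\gamma/2C_0)^2$. Since $\nu\le P_j$, Lemma 6.1 shows that the complementary event has $\nu$-mass at least $\gamma/2$. Also $\mathbb E_{P_j}\Delta^2\ge\operatorname{Var}_{P_j}\Delta\ge\|M-M^*\|_F^2/(2\kappa^2)$. We obtain
$$
\mathcal L(\theta)-\mathcal L(\theta^*)\ge c\,\gamma\min\big(\gamma^4\|M-M^*\|_F^2,\,1\big).\tag{6}
$$

The function $\ell$ is 1-Lipschitz. The feature vector $(1,-\frac12\mathbf x\mathbf x^{\mathsf T})$ has mean squared norm at most $Cp^2/\alpha$ in each context, because $\pi_j\le P_j/\alpha$. Symmetrization and the contraction principle [LT91, Theorem 4.12] give
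$$
\mathbb E\sup_{\mathcal B}|\hat{\mathcal L}-\mathcal L|\le C\varrho p/\sqrt{\alpha n}.
$$

Put $\beta=c\gamma^5\xi^2/4$, with $c$ as in (6). By Markov's inequality, for $n$ of the stated size the supremum is at most $\beta$ with probability at least $1-\delta/2$. Any $\hat\theta$ that minimizes $\hat{\mathcal L}$ to within $\beta$ then has excess loss at most $3\beta$. So (6) gives $\|\hat M-M^*\|_F\le\xi$.

Finally, $\hat{\mathcal L}$ is convex, and it is $Cp/(\delta\sqrt\alpha)$-Lipschitz with probability at least $1-\delta/2$. Projected subgradient descent finds $\hat\theta$ in the stated number of operations. ∎

### 6.2. Recovering the model

A design has *width* at most $m$ if the graph on its contexts, with an edge $jj'$ when $|I_j\triangle I_{j'}|\le m$, is connected.

> **Algorithm 1 (Causal discovery under selection).**
>
> *Input:* selected samples from a design of width at most $m$, and the bounds $\kappa,\alpha$.
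>
> 1. Choose a spanning tree of the graph on the contexts.
> 2. For each tree edge $jj'$, estimate $\Theta_j-\Theta_{j'}$ by logistic regression. Subtract the known matrix $E_j-E_{j'}$.
> 3. Sum along paths in the tree to estimate every $T_j-T_{j'}$.
> 4. For each $i$, compute the least right singular vector $\hat{\mathbf a}_i$ of $\hat G_i$.
> 5. Invert $\hat A$, scale its rows to have unit diagonal, and subtract the result from $\mathrm{Id}$.
>
> *Output:* $\hat\Lambda$.

**Theorem 6.3.** *On a design of width at most $m$ that satisfies the joint pair condition, Algorithm 1 achieves $\|\hat\Lambda-\Lambda\|\le\eta$ with probability at least $1-\delta$. It uses $(pke^m/(\alpha\eta\delta))^C$ samples and operations.*

*Proof.* Apply Proposition 6.2 to each tree edge, with accuracy $c\eta/(k^2\sqrt p)$ and failure probability $\delta/k$. Each path has fewer than $k$ edges, so Lemma 5.2 applies. ∎

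The width matters only because the shape of $s$ is unknown. Under Gaussian selection with $\|S\|\le\kappa$, the density $\pi_j$ is Gaussian with precision matrix $\Theta_j+S$. Steps 1 to 3 can then be replaced by subtracting inverse sample covariance matrices and the known $E_j-E_{j'}$. By Lemma 5.2, second-order statistics and polynomially many samples suffice for the logarithmic designs of Corollary 2.6.

### 6.3. An optimal design

*Proof of Theorem 2.9(b).* Put $g=\lceil p/m\rceil$, so that $m\le g\le2p/m$. Label the nodes $0,\dots,p-1$ and write each label as $a+gb$, with $0\le a<g$ and $0\le b<m$. Assign it to *row* $a$ and *column* $a+b\bmod g$. Every row and column has at most $m$ nodes, and no two nodes share both a row and a column.

Put $r=\lfloor h/m\rfloor-1$, so that $r\ge h/(3m)$. Partition the rows into $\lceil g/r\rceil\le7p/h$ *groups* of at most $r$ rows. The contexts are:

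- the empty set, each row and each column;
- for each group and each $t$, the union of its first $t$ rows;
- for each group and each row, the union of the group and the row.

There are at most $4g+7gp/h\le22p^2/(hm)$ contexts. Each has at most $(r+1)m\le h$ targets.

For $i\ne l$, the row or the column of $i$ omits $l$. The group of $i$, together with the row of $l$, contains both. So the joint pair condition holds. Every context is joined to the empty set by removing one row or column at a time, so the width is at most $m$. Now apply Theorem 6.3. ∎

## 7. The lower bound

We hide Example 3.3 among independent variables. Their values tell the selection function which kind of context a sample came from, and it uses this to erase the evidence from joint interventions.

*Proof of Theorem 2.9(a).* Discarding contexts that have no samples only strengthens the claim, so assume $k\le N$. Put $t=\lfloor p(p-1)/(2kh)\rfloor$.

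*Choosing a pair.* Join two contexts when their target sets differ in at most $t$ nodes, and take a spanning forest of this graph. Say that an edge $jj'$ of the forest *exposes* a pair of nodes if the pair is contained in exactly one of $I_j$ and $I_{j'}$. One node of an exposed pair lies in $I_j\triangle I_{j'}$, and the other lies in the same target set. So each edge exposes at most $th$ pairs.

Since $(k-1)th<\binom p2$, some pair is never exposed. Call it $\{1,2\}$. Call a context *joint* if it intervenes on both 1 and 2. Each component of the graph consists entirely of joint contexts or entirely of non-joint contexts. Therefore a joint and a non-joint context differ in at least $t-1$ of the nodes $3,\dots,p$.

*Recognizing the context.* Let $\mathbf y=(x_3,\dots,x_p)$ consist of isolated variables with independent $N(0,4)$ noise. Its density $Q_j$ in context $j$ is a product of $N(0,1)$ and $N(0,4)$ densities. The Hellinger affinity of these two densities is $(4/5)^{1/2}$. So for contexts of opposite types,
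$$
Q_j(Q_{j'}\ge Q_j)\le\int\sqrt{Q_jQ_{j'}}\le(4/5)^{(t-1)/2}.
$$
Let $F$ be the set of $\mathbf y$ for which some joint context maximizes $Q_j(\mathbf y)$. Put $F_j=F$ for joint contexts, and let $F_j$ be the complement of $F$ otherwise. A union bound gives
$$
Q_j(\mathbf y\notin F_j)\le\beta:=k\,(4/5)^{(t-1)/2}.
$$

*The two models.* On $\tilde{\mathbf x}=(x_1,x_2)$, use the two LSEMs of Example 3.3, independently of $\mathbf y$. Define
$$
s(\mathbf x)=\begin{cases}1&\mathbf y\in F,\\ \exp(-\frac12\tilde{\mathbf x}^{\mathsf T}S\tilde{\mathbf x})&\mathbf y\notin F,\end{cases}
$$
and define $s'$ in the same way from $S'$.

The matrices $V,\Omega,\Sigma_j$ are block diagonal, with blocks from a fixed finite list. Also $s\ge\exp(-\frac12\tilde{\mathbf x}^{\mathsf T}S\tilde{\mathbf x})$ everywhere, and similarly for $s'$. Hence both models are $(\kappa_0,\alpha_0)$-regular, for absolute constants $\kappa_0$ and $\alpha_0$.

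*Comparing the data.* Conditionally on $\mathbf y\in F_j$, the densities $\pi_j$ and $\pi'_j$ coincide. In a joint context, this holds because $\tilde{\mathbf x}$ is standard normal in both models and $s=s'=1$ on $F$. In any other context, it is the content of Example 3.3.

Under either density, the event $\mathbf y\notin F_j$ has probability at most $\beta/\alpha_0$. So the total variation distance between $\pi_j$ and $\pi'_j$ is at most $\beta/\alpha_0$. The distance between the laws of the whole datasets is at most $N\beta/\alpha_0$.

The two values of $\Lambda_{21}$ are $1/2$ and $0$. The estimator therefore distinguishes the models with probability at least $2/3$, which forces $N\beta/\alpha_0\ge1/3$. Thus
$$
N^2\ge Nk\ge\frac{\alpha_0}3\Big(\frac54\Big)^{(t-1)/2}.
$$
The claim follows from $t\ge p^2/(4kh)-1$. ∎

*Proof of Corollary 2.10.* For sufficiency, apply Theorem 2.9(b) with $m=\min(\lfloor h/2\rfloor,\lceil\log p\rceil,\lfloor\sqrt p\rfloor)$.

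For necessity, Theorem 2.9(a) with $N=p^{O(1)}$ gives $k=\Omega(p^2/(h\log p))$. If some pair is never intervened on jointly, apply the construction above to that pair. Then $F$ is empty, and the two regular models give identical data. So we also need $k\binom h2\ge\binom p2$. ∎

## 8. Conclusion

Unknown selection adds one requirement to the design of experiments for linear causal models: each pair of variables must be perturbed together. Once it is met, the model is identifiable despite feedback and confounding. The main cost is statistical. At polynomial sample size, the number of contexts rises from logarithmic to $\Theta(p/\log p)$, and further when the number of targets is limited.

Our finite-sample results assume Gaussian noise, known intervention distributions and a design fixed in advance. The exponent in the upper bound depends on the condition number and has not been optimized, and we have not evaluated the algorithm on data. Adaptive designs, non-Gaussian estimation, and the exact trade-off when $p^2/(kh)$ exceeds $\sqrt p$ remain open.
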